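# Weak Sharp Solutions for Convex Equilibrium Problems in Reflexive and Hadamard Spaces: The Triangle Inequality Along Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takahashi's condition is known to give weak sharp solutions of an equilibrium problem whose bifunction satisfies the triangle inequality. We prove that, on closed convex subsets of reflexive Banach spaces and Hadamard spaces, one may add a bifunction that satisfies this inequality only along segments. Both terms are assumed convex and lower semicontinuous in the second argument. The added term is upper semicontinuous in the first argument and, on bounded sets, at most a multiple of the distance. A weighted Takahashi condition gives a nonlinear error bound, whose optimal form we determine for continuous weights. For nonsmooth variational inequalities with upper semicontinuous sublinear data in reflexive spaces, we remove the boundedness assumption. In dimension at least two, we show that the inequality along segments is then also necessary if the conclusion is to persist under restriction, scaling and linear perturbation.

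2020 *Mathematics Subject Classification.* 49J40, 49J52, 47J20.

*Key words and phrases.* Weak sharp solutions, equilibrium problems, nonsmooth variational inequalities, Takahashi's condition, error bounds.

## 1. Introduction

A function has weak sharp minima if it grows at least linearly with the distance from its set of minimizers; see Burke and Ferris [7]. Hamel [14] showed that the descent condition in Takahashi's minimization theorem [23] implies this property in any complete metric space. Nonlinear versions, in which the rate of descent depends on the function value, can be found in Azé and Corvellec [3]. Marcotte and Zhu [18] introduced weak sharpness for variational inequalities. It was studied further, under monotonicity-type assumptions, in Banach spaces [15] and for equilibrium problems [20].

Takahashi's theorem was extended to bifunctions in [4, 21]. Al-Homidan, Alshahrani and Ansari [1] proved that the extended condition bounds the distance to the solution set by the gap function; related results in quasi-metric spaces are in [2]. Their theorem assumes $F(x,y)\le F(x,z)+F(z,y)$ for all triples. This is a severe restriction: if $F(x,y)=\langle Tx,y-x\rangle$ on a set with an interior point, it forces $T$ to be constant. Castellani and Giuli [8] replaced it by cyclic antimonotonicity in Ekeland's principle, but the error bound does not survive that replacement (Remark 3.3).

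Our aim is to find how much of the triangle inequality the error bound needs. For $\langle Tx,y-x\rangle$, the inequality holds for all $z$ on the segment $[x,y]$ as soon as $T$ is monotone. Theorem 3.1 shows that such triples suffice in reflexive Banach spaces and Hadamard spaces, under the convexity, semicontinuity and boundedness conditions of Assumption 2.4. The constant in the error bound remains 1, and neither monotonicity nor weak continuity is assumed. The theorem contains the result of [1] and allows a weight in Takahashi's condition. For continuous weights the resulting bound is attained (Theorem 3.2). It exceeds the familiar bound for minimization problems by a factor of at most $e$, and $e$ is best possible. For nonsmooth variational inequalities with upper semicontinuous sublinear data, Theorem 3.4 removes the boundedness condition in reflexive spaces, and Theorem 3.5 gives a converse in dimension at least two.

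The main tool is a variational principle, Lemma 2.6. Its closest relatives are the Brøndsted–Rockafellar theorems for maximal monotone operators [6] and for convex functions on geodesic spaces [11]. For support functions of set-valued operators, our hypothesis is the relaxed monotonicity of Donchev and Georgiev [12]. Solvability of inclusions with operators of this kind was studied in [12, 22] under further assumptions.

## 2. Formulations and Preliminaries

Throughout, $K$ is a nonempty closed subset of a complete metric space $(X,d)$, and $B(x,r)=\{y\in K:d(x,y)\le r\}$. Given $F:K\times K\to\mathbb R$ with $F(x,x)=0$, the equilibrium problem (EP) asks for $\bar x\in K$ such that
$$F(\bar x,y)\ge0\quad\text{for all }y\in K.\tag{2.1}$$
We write $\overline S$ for its solution set. If $X$ is a Banach space and $F(x,y)=h(x;y-x)$, then (2.1) is the nonsmooth variational inequality problem (NVIP). The gap function [19] and the slope are
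$$g(x)=\sup_{y\in K}[-F(x,y)],\qquad \sigma(x)=\inf\{\lambda\ge0:F(x,y)+\lambda d(x,y)\ge0\ \text{ for all }y\in K\}.$$
Both take values in $[0,\infty]$ and vanish exactly on $\overline S$. The extended Takahashi condition is
$$\text{for each }x\in K\setminus\overline S\text{ there is }y\in K,\ y\ne x,\text{ with }F(x,y)+d(x,y)\le0.\tag{2.2}$$
It implies $\sigma\ge1$ on $K\setminus\overline S$. The result to be improved is the following.

**Theorem 2.1** ([1, Theorem 3.1]). *Let $F$ be lower semicontinuous in the second argument and satisfy*
$$F(x,y)\le F(x,z)+F(z,y)\tag{2.3}$$
*for all $x,y,z\in K$. If $g$ is finite somewhere and (2.2) holds, then $d(x,\overline S)\le g(x)$ for all $x\in K$.*

We first isolate the geometry that we need.

**Definition 2.2.** The set $K$ is *admissible* if it has the following two properties.

(i) There is a map $(x,y,t)\mapsto(1-t)x\oplus ty$ from $K\times K\times[0,1]$ to $K$ with $(1-t)x\oplus tx=x$ and
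$$d\big((1-t)x\oplus ty,\,(1-t)x'\oplus ty'\big)\le(1-t)d(x,x')+t\,d(y,y').\tag{2.4}$$
Convexity of sets and functions refers to this map.

(ii) There is a convex 1-Lipschitz function $q:K\to\mathbb R$ such that, whenever a real function $\varphi$ is convex, lower semicontinuous and bounded below on a ball $B(x,r)$, every minimizing sequence of $\varphi+q$ on that ball converges.

Inequality (2.4) is the conical inequality of [10]. It implies that distance functions and balls are convex, and that $d(x,(1-t)x\oplus ty)=t\,d(x,y)$. In (ii), interlacing shows that all minimizing sequences have the same limit.

**Lemma 2.3.** *Nonempty closed convex subsets of reflexive Banach spaces and of Hadamard spaces are admissible.*

*Proof.* The usual segments satisfy (i). In a Hadamard space, let $\rho$ be the distance from a fixed point. In a reflexive space, Troyanski's theorem [24] gives an equivalent norm $\rho\le\|\cdot\|$ that is locally uniformly rotund: if $\rho(y_n)\to\rho(y)$ and $\rho((y_n+y)/2)\to\rho(y)$, then $y_n\to y$. In both cases put $q=\sqrt{1+\rho^2}$.

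Let $\Theta=\varphi+q$ have infimum $m$ on the ball. If $y,y'$ lie in the ball and have midpoint $c$, convexity of $\varphi$ gives
$$\tfrac12q(y)+\tfrac12q(y')-q(c)\le\tfrac12\Theta(y)+\tfrac12\Theta(y')-m.$$
The function $\sqrt{1+s^2}$ is strictly convex and strictly increasing on $[0,\infty)$, and $\rho$ is convex and bounded on the ball. Hence $\rho(y)-\rho(y')\to0$ and $\rho(c)-\rho(y')\to0$ as $\Theta(y),\Theta(y')\to m$.

In a Hadamard space, $\frac14d(y,y')^2\le\frac12\rho(y)^2+\frac12\rho(y')^2-\rho(c)^2$, so minimizing sequences are Cauchy. In a reflexive space, take for $y'$ a minimizer, which exists by weak compactness, and use local uniform rotundity. □

**Assumption 2.4.** We have $F=P+H$, where $P,H:K\times K\to\mathbb R$ vanish on the diagonal and are lower semicontinuous in the second argument, and $P$ satisfies (2.3) for all triples. If $H\not\equiv0$, we also require that $K$ is admissible and that:

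(a) $P(x,\cdot)$ and $H(x,\cdot)$ are convex and $H(\cdot,y)$ is upper semicontinuous, for all $x,y\in K$;

(b) for each ball there is $M>0$ such that $H(x,y)\le M\,d(x,y)$ for all $x,y$ in that ball;

(c) $H((1-t)x\oplus ty,\,y)\ge(1-t)H(x,y)$ for all $x,y\in K$ and $t\in[0,1]$.

Given (a), condition (c) holds whenever $H$ satisfies the triangle inequality along segments. Indeed, for $z=(1-t)x\oplus ty$ we then have
$$H(z,y)\ge H(x,y)-H(x,z)\ge(1-t)H(x,y).$$
It also holds if $H$ is concave in the first argument, as in convex–concave saddle point problems. The requirements on $H$ are preserved by sums and finite maxima, so $H$ need not be monotone.

We write $(x',r')\preceq(x,r)$ if $d(x,x')\le r-r'$. This is a partial order, and it implies $B(x',r')\subset B(x,r)$. The next lemma uses the standard argument of Brézis and Browder [5].

**Lemma 2.5.** *Let $\mathcal A\subset K\times(0,\infty)$ satisfy:*

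*(α) for each $(x,r)\in\mathcal A$ there is $(x',r')\in\mathcal A$ with $(x',r')\preceq(x,r)$ and $r'<r$;*

*(β) if a decreasing sequence in $\mathcal A$ converges to $(x,r)$ with $r>0$, then $(x,r)\in\mathcal A$.*

*Then each $(x_0,r_0)\in\mathcal A$ starts a decreasing sequence $(x_k,r_k)$ in $\mathcal A$ with $r_k\to0$ and $x_k\to z\in B(x_0,r_0)$.*

*Proof.* Among the members of $\mathcal A$ below $(x_k,r_k)$, choose $(x_{k+1},r_{k+1})$ with radius within $2^{-k}$ of the infimum. By completeness, the sequence converges to a pair $(z,r)$ lying below all its terms. If $r>0$, then (β) and (α) give $(z',r')\in\mathcal A$ below all its terms with $r'<r$. But $r\le r_{k+1}\le r'+2^{-k}$ for every $k$, a contradiction. □

We now prove the variational principle. The proof combines descent of a gap function, as in [19], with a quadratic sup-convolution, as in [17]. The convolution parameter is the radius of a shrinking ball, so the regularization disappears as the balls shrink to a point.

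**Lemma 2.6.** *Let Assumption 2.4 hold, and let $x_0\in K$ and $\lambda,R>0$ satisfy $g(x_0)<\lambda R$. Then there is $z\in B(x_0,R)$ such that*
$$P(x_0,y)-P(x_0,z)+H(z,y)+\lambda d(z,y)\ge0\quad\text{for all }y\in K.\tag{2.5}$$
*In particular, $\sigma(z)\le\lambda$.*

*Proof.* The last assertion follows from $P(x_0,y)-P(x_0,z)\le P(z,y)$. If $H\equiv0$, then (2.5) is Ekeland's principle [13] for the lower semicontinuous function $P(x_0,\cdot)$, whose value at $x_0$ exceeds its infimum by less than $\lambda R$.

Suppose $H\not\equiv0$. Choose $\varepsilon>0$ with $g(x_0)/R+4\varepsilon\le\lambda$. Let $M$ be given by (b) for $B_0=B(x_0,R)$, and put
$$\mu=\frac{g(x_0)}R+\varepsilon,\qquad\kappa=\frac{M^2}{4\varepsilon},\qquad f=P(x_0,\cdot)+\varepsilon q.$$
The function $f$ is convex and lower semicontinuous. It is bounded below on $B_0$, since $P(x_0,\cdot)\ge-g(x_0)-MR$ there.

*Step 1: regularization.* For $x\in B_0$, $y\in K$ and $r>0$, define
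$$H_r(x,y)=\sup_{u\in B_0}\Big[H(u,y)-\frac\kappa r\,d(u,x)^2\Big].$$
By (b), $H(\cdot,y)$ is bounded above on $B_0$. Thus $H_r(x,y)$ is finite, convex and lower semicontinuous in $y$, and continuous in $(x,r)$. Moreover,
$$H_r\ge H,\qquad H_r(x,x)\le\varepsilon r,\qquad|H_r(x,y)-H_r(x',y)|\le\frac{4\kappa R}r\,d(x,x').\tag{2.6}$$

For $x,y\in B_0$ and $0\le t<1$ we have
$$H_{(1-t)r}\big((1-t)x\oplus ty,\,y\big)\ge(1-t)H_r(x,y).\tag{2.7}$$
To see this, take $u\in B_0$ and test the supremum on the left at $u'=(1-t)u\oplus ty\in B_0$. By (c), $H(u',y)\ge(1-t)H(u,y)$. By (2.4), the distance from $u'$ to $(1-t)x\oplus ty$ is at most $(1-t)d(u,x)$. Taking the supremum over $u$ gives (2.7).

Finally, if $x_k\to z$ in $B_0$ and $r_k\to0$, then
$$\limsup_k H_{r_k}(x_k,y)\le H(z,y)\quad\text{for all }y\in K.\tag{2.8}$$
Indeed, outside any fixed neighbourhood of $z$ the expression in the supremum tends uniformly to $-\infty$, and $H(\cdot,y)$ is upper semicontinuous at $z$.

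*Step 2: a family of balls.* For $(x,r)\preceq(x_0,R)$ with $r>0$, put
$$\varphi_{x,r}(y)=f(y)-f(x)+H_r(x,y),\qquad\gamma(x,r)=-\frac1r\inf_{B(x,r)}\varphi_{x,r}.$$
Let $\mathcal A$ consist of those pairs for which $\gamma(x,r)\le\mu+\varepsilon(R-r)/R$. It contains $(x_0,R)$, because $\varphi_{x_0,R}\ge F(x_0,\cdot)-\varepsilon R\ge-\mu R$ on $B_0$.

Suppose that $(x_k,r_k)\in\mathcal A$ decreases to $(x,r)$ with $r>0$. Every $y\in B(x,r)$ lies in all the balls $B(x_k,r_k)$. By lower semicontinuity of $f$,
$$\varphi_{x,r}(y)\ge\limsup_k\varphi_{x_k,r_k}(y)\ge-r\big(\mu+\varepsilon(R-r)/R\big).$$
This proves (β).

*Step 3: shrinking a ball.* Fix $(x,r)\in\mathcal A$, and write $\varphi=\varphi_{x,r}$ and $m=\inf_{B(x,r)}\varphi$. Apply Definition 2.2(ii) to $\varphi/\varepsilon-q$. It shows that all minimizing sequences of $\varphi$ on $B(x,r)$ converge to one point $y_0$. For $0<t\le\frac12$ put
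$$x_t=(1-t)x\oplus ty_0,\qquad r_t=(1-t)r.$$
Then $(x_t,r_t)\preceq(x,r)$.

Let $y\in B(x,r)$. The point $x_t$ is within $t\,d(y,y_0)$ of $(1-t)x\oplus ty$. Hence (2.6), (2.7) and convexity of $f$ give
$$\varphi_{x_t,r_t}(y)\ge(1-t)\varphi(y)+t\,b(y),\qquad b(y)=f(y)-f(y_0)-\frac{8\kappa R}r\,d(y,y_0).\tag{2.9}$$

Put $\eta=\varepsilon r^2/(2R)$. Since $b$ is lower semicontinuous and $b(y_0)=0$, we have $b\ge-\eta$ on a neighbourhood $U$ of $y_0$. On $B(x,r)\setminus U$, the function $b$ is bounded below and $\varphi\ge m+c$ for some $c>0$. Therefore, for small $t$, the right side of the inequality in (2.9) is at least $(1-t)m-t\eta$ throughout $B(x,r)$. It follows that
$$\gamma(x_t,r_t)\le\gamma(x,r)+\frac{2t\eta}r=\gamma(x,r)+\frac{\varepsilon(r-r_t)}R.$$
So $(x_t,r_t)\in\mathcal A$, and (α) holds.

*Step 4: the limit.* Lemma 2.5 gives $(x_k,r_k)\in\mathcal A$ with $r_k\to0$ and $x_k\to z\in B_0$. Fix $y\in K$, $y\ne z$. For large $k$ we have $t_k=r_k/d(x_k,y)<1$, and $w_k=(1-t_k)x_k\oplus t_ky$ lies in $B(x_k,r_k)$. By convexity and (2.6),
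$$-(\mu+\varepsilon)r_k\le\varphi_{x_k,r_k}(w_k)\le\varepsilon r_k+t_k\,\varphi_{x_k,r_k}(y).$$
Thus $\varphi_{x_k,r_k}(y)\ge-(\mu+2\varepsilon)d(x_k,y)$. By (2.8) and lower semicontinuity of $f$,
$$f(y)-f(z)+H(z,y)\ge-(\mu+2\varepsilon)d(z,y).$$
Since $q$ is 1-Lipschitz and $\mu+3\varepsilon\le\lambda$, this gives (2.5). □

## 3. Weak Sharp Solutions for Equilibrium Problems

Following [1], EP (2.1) has *weak sharp solutions* if $d(x,\overline S)\le g(x)$ for all $x\in K$.

By a *weight* we mean a nondecreasing function $\psi:(0,\infty]\to(0,\infty)$ with $\int_0^1dt/\psi(t)<\infty$. Put $\Phi_\psi(0)=0$ and, for $0<r<\infty$,
$$\Phi_\psi(r)=\inf\Big\{\sum_{k=0}^\infty\frac{r_k}{\psi(r_{k+1})}:\ r_0=r,\ r_k>0,\ r_k\to0\Big\}.\tag{3.1}$$
For $\psi\equiv1$ we have $\Phi_\psi(r)=r$.

**Theorem 3.1.** *Let Assumption 2.4 hold, let $g$ be finite at some point, and let $\psi$ be a weight such that*
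$$\sigma(x)\ge\psi(g(x))\quad\text{for all }x\in K\setminus\overline S.\tag{3.2}$$
*Then $\overline S\ne\emptyset$ and, whenever $g(x)<\infty$,*
$$d(x,\overline S)\le\Phi_\psi(g(x))\le e\int_0^{g(x)}\frac{dt}{\psi(t)}.\tag{3.3}$$
*In particular, under Assumption 2.4, condition (2.2) implies that EP (2.1) has weak sharp solutions.*

*Proof.* For the second inequality we use an averaging device familiar from online bidding [9]. Given $r>0$ and $u\in[0,1]$, take $r_0=r$ and $r_{k+1}=re^{-u-k}$ for $k\ge0$. Then $r_k\le e\,r_{k+1}$. Integrating over $u$ gives
$$\Phi_\psi(r)\le e\int_0^\infty\frac{re^{-v}}{\psi(re^{-v})}\,dv=e\int_0^r\frac{dt}{\psi(t)}<\infty.$$

The first inequality is trivial if $g(x)=0$, so let $0<g(x)<\infty$. Take a sequence as in (3.1), with $r_0=g(x)$ and with finite sum. Fix $\theta\in(0,1)$ and put
$$\lambda_k=\theta\,\psi(r_{k+1}),\qquad R_k=\frac{r_k}{\theta^2\psi(r_{k+1})},\qquad x_0=x.$$
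If $g(x_k)\le r_k$, then $g(x_k)<\lambda_kR_k$. Lemma 2.6 gives $x_{k+1}\in B(x_k,R_k)$ with $\sigma(x_{k+1})\le\lambda_k<\psi(r_{k+1})$. By (3.2), $g(x_{k+1})<r_{k+1}$, so the construction continues. Since $\sum R_k<\infty$, the sequence converges to some $z\in K$ with $d(x,z)\le\sum R_k$.

Let $M$ be the constant in (b) for a ball containing the sequence, with $M=0$ if $H\equiv0$. Taking $y=x_k$ in the $k$-th instance of (2.5) gives $P(x_k,x_{k+1})\le(M+\psi(\infty))R_k$. The triangle inequality and lower semicontinuity then give
$$P(x_k,z)\le\delta_k:=(M+\psi(\infty))\sum_{j\ge k}R_j.$$
Hence, for every $y\in K$,
$$-r_k\le F(x_k,y)\le\delta_k+P(z,y)+H(x_k,y).$$
Letting $k\to\infty$ and using upper semicontinuity, we get $F(z,y)\ge0$. So $z\in\overline S$. Now let $\theta\uparrow1$ and take the infimum in (3.1). The last assertion is the case $\psi\equiv1$. □

Theorem 2.1 is the case $H\equiv0$, $\psi\equiv1$. For minimization problems, the distance is bounded by the integral in (3.3) without the factor $e$; see [3]. In our larger class the extra factor is unavoidable.

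**Theorem 3.2.** *Let $\psi$ be a weight that is continuous on $(0,\infty)$, and let $\ell>0$. There is a bifunction on $K=[0,\ell]$ satisfying the hypotheses of Theorem 3.1 such that $\overline S=\{0\}$ and*
$$d(x,\overline S)=\Phi_\psi(g(x))\quad\text{for all }x\in K.$$
*Moreover, $e$ is the smallest constant for which (3.3) holds for all weights.*

*Proof.* By (3.1), the function $\Phi=\Phi_\psi$ satisfies
$$\Phi(r)=\inf_{s>0}\Big[\frac r{\psi(s)}+\Phi(s)\Big],\qquad r>0.\tag{3.4}$$
So $\Phi$ is concave, with slopes at least $1/\psi(\infty)$. Also $\Phi(0+)=0$, by the integral bound. Hence $\Phi$ is a homeomorphism of $[0,\infty)$.

Let $\Gamma=\Phi^{-1}$ and $a=\psi\circ\Gamma$, with $a(0)=\psi(0+)$. The function $a$ is continuous and nondecreasing, and (3.4) gives $a(x)(y-x)\le\Gamma(y)$. Consequently, the continuous bifunction
$$E(x,y)=\max\{a(x)(y-x),\,-\Gamma(x)\}$$
satisfies $E(x,x)=0$ and $E(x,y)+E(y,x)\le0$.

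In the spirit of Krauss [16], let $F(\cdot,y)$ be the least concave majorant of $E(\cdot,y)$ on $K$:
$$F(x,y)=\max\{(1-t)E(u,y)+tE(v,y):\ u,v\in K,\ t\in[0,1],\ (1-t)u+tv=x\}.$$
It is upper semicontinuous in $x$ by compactness, and it is convex and lower semicontinuous in $y$. Since $-E(y,\cdot)$ is a concave majorant of $E(\cdot,y)$,
$$E(x,y)\le F(x,y)\le-E(y,x)\le a(y)(y-x).$$
Thus Assumption 2.4 holds with $P=0$, and $g\le\Gamma$. For $x>0$, letting $y\uparrow x$ gives $\sigma(x)\ge a(x)>0$. Hence $\overline S=\{0\}$ and (3.2) holds. Finally, $d(x,\overline S)=\Phi(\Gamma(x))\ge\Phi(g(x))$, and Theorem 3.1 gives equality.

For the last assertion, take $\psi(t)=\min\{t,1\}^\theta$ with $0<\theta<1$, and put $C=\theta^{-\theta/(1-\theta)}/(1-\theta)$. The weighted arithmetic–geometric mean inequality gives
$$Cr^{1-\theta}\le rs^{-\theta}+Cs^{1-\theta}\le\frac r{\psi(s)}+Cs^{1-\theta}.$$
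Telescoping yields $\Phi_\psi(r)\ge Cr^{1-\theta}$. For $r\le1$ the right side equals $\theta^{-\theta/(1-\theta)}\int_0^rdt/\psi(t)$, and $\theta^{-\theta/(1-\theta)}\to e$ as $\theta\uparrow1$. □

**Remark 3.3.** Each of the following examples satisfies (2.2), has a finite gap function and fails to have weak sharp solutions. Each violates only the indicated part of Assumption 2.4.

1. *Condition (c).* On $[0,\infty)$ take $F(x,y)=H(x,y)=2(y-x)+(y-x)^2$. Then $\overline S=\{0\}$ and $g\le1$. The sum of $F$ around any cycle is nonnegative, so $F$ is cyclically antimonotone.

2. *Convexity of $P(x,\cdot)$.* On the Euclidean unit disc take $P(x,y)=\|x\|-\|y\|$ and $H(x,y)=2\langle Jx,y-x\rangle$, where $J$ is rotation by $\pi/2$. The inequality in (2.2) holds at every point: move radially outwards if $\|x\|<1$, and take $y=-Jx$ otherwise. So $\overline S=\emptyset$.

3. *Admissibility.* On the probability simplex of $\ell^1$ take $F(x,y)=H(x,y)=3\sum_{i,j}\operatorname{sgn}(i-j)x_iy_j$. Along the unit vectors, $F(x,e_n)\to-3$ and $\|x-e_n\|\le2$. So $\overline S=\emptyset$.

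4. *Upper semicontinuity.* On $[-1,1]$ take $F(x,y)=H(x,y)=T(x)(y-x)$, where $T=1$ on $[0,1]$ and $T=-1$ elsewhere. Again $\overline S=\emptyset$.

We do not know whether (b) can be omitted in general. We show next that it can be omitted for the NVIP.

Let $D$ be a convex subset of a Banach space $X$. We call $h:D\times X\to\mathbb R$ *regular* if each $h(x;\cdot)$ is continuous and sublinear and each $h(\cdot;v)$ is upper semicontinuous. If $x_n\to x$ in $D$, then $\sup_nh(x_n;\cdot)$ is finite, sublinear and lower semicontinuous, hence continuous. So the functions $h(u;\cdot)$ have a common Lipschitz constant for $u$ near any given point. In particular, $F(x,y)=h(x;y-x)$ is upper semicontinuous in $x$.

For $z$ in the open segment $(x,y)$, inequality (2.3) reduces by homogeneity to $h(x;y-x)\le h(z;y-x)$. By upper semicontinuity, the triangle inequality along segments is therefore equivalent to
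$$h(x;y-x)\le h(y;y-x)\quad\text{for all }x,y\in D.\tag{3.5}$$

**Theorem 3.4.** *Let $K$ be a nonempty closed convex subset of a reflexive Banach space, and let $h$ be regular and satisfy (3.5) on $K$. Then Theorem 3.1 holds for $F(x,y)=h(x;y-x)$, with these hypotheses in place of Assumption 2.4. In particular, (2.2) implies that the NVIP has weak sharp solutions.*

*Proof.* When $P=0$, the proof of Theorem 3.1 uses only upper semicontinuity and the conclusion of Lemma 2.6. So it suffices to find $z\in B(x_0,R)$ with $\sigma(z)\le\lambda$ whenever $g(x_0)<\lambda R$.

Define $\varepsilon>0$ by $g(x_0)/R+\varepsilon R=\lambda$, and put
$$\gamma(x,r)=\frac1r\sup_{y\in B(x,r)}[-F(x,y)],\qquad\mathcal A=\{(x,r)\in K\times(0,\infty):\gamma(x,r)\le\lambda-\varepsilon r\}.$$
Then $(x_0,R)\in\mathcal A$, and (β) follows from upper semicontinuity.

To prove (α), fix $(x,r)\in\mathcal A$ and put $C=B(x,r)$, $G=r\gamma(x,r)$ and $\delta=\varepsilon r^2/2$. Choose $\tau\in(0,\frac12]$ so that the functions $h(u;\cdot)$, $u\in B(x,\tau r)$, have a common Lipschitz constant. Give $\mathbb R\times X$ the norm $\max\{|s|,\|v\|/(4r)\}$. On the closed convex set
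$$\widetilde K=\{(s,u):0\le s\le\tau,\ u\in x+s(C-x)\},$$
consider the bifunction
$$\widetilde F\big((s,u),(s',u')\big)=p(s')-p(s)+h(u;u'-u),\qquad p(s)=Gs+\delta s(s-\tau).$$
It satisfies Assumption 2.4, including (b). Its gap at $(0,x)$ is at most
$$\max_{0\le s\le\tau}\delta s(\tau-s)=\frac{\delta\tau^2}4<\frac{\delta\tau}2\cdot\frac{3\tau}4.$$
By Lemma 2.6, there is $(s,u)\in\widetilde K$ with $s\le3\tau/4$ at which the slope of $\widetilde F$ is at most $\delta\tau/2$.

For $y\in C$, the vector $(1-s,y-u)$ has norm $1-s$, and short steps from $(s,u)$ in this direction stay in $\widetilde K$. Hence
$$-h(u;y-u)\le(1-s)\Big(p'(s)+\frac{\delta\tau}2\Big)=(1-s)\Big(G+2\delta s-\frac{\delta\tau}2\Big).$$
If $s=0$, then $u=x$, and taking the supremum over $y\in C$ contradicts the definition of $G$. So $s>0$. With $r'=(1-s)r$ we have $(u,r')\preceq(x,r)$ and
$$\gamma(u,r')\le\gamma(x,r)+\frac{2\delta s}r=\gamma(x,r)+\varepsilon(r-r').$$
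This proves (α).

Lemma 2.5 now gives $(x_k,r_k)\in\mathcal A$ with $r_k\to0$ and $x_k\to z\in B(x_0,R)$. By homogeneity, $F(x_k,y)\ge-\lambda\|y-x_k\|$ for all $y\in K$ with $\|y-x_k\|\ge r_k$. Upper semicontinuity yields $\sigma(z)\le\lambda$. □

Condition (3.5) is preserved when we restrict the domain, multiply $h$ by a positive number or add a linear functional. Our last result shows that no weaker condition with these properties would suffice.

**Theorem 3.5.** *Let $D$ be an open convex subset of a reflexive Banach space $X$ with $\dim X\ge2$, and let $h$ be regular on $D$. The following are equivalent.*

*(i) Condition (3.5) holds.*

*(ii) For every nonempty closed convex set $K\subset X$ contained in $D$, every $a\in X^*$ and every $c>0$, the NVIP for $c(h+a)$ on $K$ has weak sharp solutions whenever it satisfies (2.2).*

*(iii) Statement (ii) holds for triangles $K$.*

*Proof.* Theorem 3.4 gives (i)⇒(ii), and (ii)⇒(iii) is clear.

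Suppose that (3.5) fails for $x,y$, and let $v=(y-x)/\|y-x\|$. Replace $x$ by a maximizer of $h(\cdot;v)$ on $[x,y]$; this point differs from $y$. Put $\ell=\|y-x\|$. After adding a linear functional to $h$, we may assume $h(x;v)=0$. By upper semicontinuity, there are $\delta\in(0,1]$ and $p\in(0,\ell)$ such that
$$h(x+sv;v)\le0\quad(0\le s\le\ell),\qquad h(x+sv;v)\le-\delta\quad(p\le s\le\ell).$$

Let $M$ be a common Lipschitz constant of the functions $h(z;\cdot)$ for $z$ in a neighbourhood of $[x,y]$. Put $N=2M+1$ and $k(s)=\delta\max\{s-p,0\}$, and choose a unit vector $w$ independent of $v$. For small $\eta\in(0,1)$, the triangle
$$K=\{x+sv+\eta uw:\ 0\le s\le\ell,\ k(s)\le u\le s\,k(\ell)/\ell\}$$
lies in $D$ and in that neighbourhood. Choose $a\in X^*$ with $a(v)=-N$ and $a(w)=1/\eta$, and put $h_a=h+a$.

The vertex $\bar x=x+\ell v+\eta k(\ell)w$ solves the NVIP for $h_a$ on $K$. Indeed, each feasible direction at $\bar x$ is a nonnegative multiple of $-(v+\eta\beta w)$ for some $\beta\in[0,\delta]$, and
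$$h_a\big(\bar x;-(v+\eta\beta w)\big)\ge-2M+N-\beta\ge0.$$

Every other point $z=x+sv+\eta uw$ of $K$ has a feasible descent direction:

- If $u>k(s)$, then $h_a(z;-w)\le M-1/\eta$.
- If $u=k(s)$ and $s<p$, then $h_a(z;v)\le-N$.
- If $u=k(s)$ and $p\le s<\ell$, then $h_a(z;v+\eta\delta w)\le-N+o(1)$ as $\eta\to0$.

In the third case we used $a(v+\eta\delta w)=-N+\delta$ and $h(z;v)\le-\delta+o(1)$. The latter estimate is uniform in $s$, by upper semicontinuity and compactness of $[p,\ell]$. All three directions have norm at most $1+\eta$. Hence there are numbers $N_\eta\to N$ such that the NVIP for $h_a/N_\eta$ satisfies (2.2) and has $\bar x$ as its only solution.

On the other hand, since $N\ge\delta$, all points of $K$ satisfy
$$-h_a(x;sv+\eta uw)\le Ns-k(s)+M\eta k(\ell)\le N\ell-k(\ell)+M\eta k(\ell).$$
The gap of $h_a/N_\eta$ at $x$ is thus at most $\ell-k(\ell)/N+o(1)$, whereas $\|x-\bar x\|\to\ell$. Since $k(\ell)>0$, statement (iii) fails for small $\eta$. □

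## References

[1] S. Al-Homidan, M. Alshahrani and Q. H. Ansari, *Weak sharp solutions for equilibrium problems in metric spaces*, J. Nonlinear Convex Anal. **16** (2015), 1185–1193.

[2] S. Al-Homidan, Q. H. Ansari and G. Kassay, *Takahashi's minimization theorem and some related results in quasi-metric spaces*, J. Fixed Point Theory Appl. **21** (2019), Article 38.

[3] D. Azé and J.-N. Corvellec, *Nonlinear error bounds via a change of function*, J. Optim. Theory Appl. **172** (2017), 9–32.

[4] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student **63** (1994), 123–145.

[5] H. Brézis and F. E. Browder, *A general principle on ordered sets in nonlinear functional analysis*, Adv. Math. **21** (1976), 355–364.

[6] R. S. Burachik and B. F. Svaiter, *ε-enlargements of maximal monotone operators in Banach spaces*, Set-Valued Anal. **7** (1999), 117–132.

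[7] J. V. Burke and M. C. Ferris, *Weak sharp minima in mathematical programming*, SIAM J. Control Optim. **31** (1993), 1340–1359.

[8] M. Castellani and M. Giuli, *Ekeland's principle for cyclically antimonotone equilibrium problems*, Nonlinear Anal. Real World Appl. **32** (2016), 213–228.

[9] M. Chrobak, C. Kenyon, J. Noga and N. E. Young, *Incremental medians via online bidding*, Algorithmica **50** (2008), 455–478.

[10] D. Descombes and U. Lang, *Convex geodesic bicombings and hyperbolicity*, Geom. Dedicata **177** (2015), 367–384.

[11] A. Domínguez Corella and A. Villegas-Acuña, *The Brøndsted–Rockafellar theorem in geodesic spaces*, arXiv:2606.00283, 2026.

[12] T. Donchev and P. Georgiev, *Relaxed submonotone mappings*, Abstr. Appl. Anal. **2003** (2003), 19–31.

[13] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

[14] A. Hamel, *Remarks to an equivalent formulation of Ekeland's variational principle*, Optimization **31** (1994), 233–238.

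[15] Y. H. Hu and W. Song, *Weak sharp solutions for variational inequalities in Banach spaces*, J. Math. Anal. Appl. **374** (2011), 118–132.

[16] E. Krauss, *A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions*, Nonlinear Anal. **9** (1985), 1381–1399.

[17] J.-M. Lasry and P.-L. Lions, *A remark on regularization in Hilbert spaces*, Israel J. Math. **55** (1986), 257–266.

[18] P. Marcotte and D. L. Zhu, *Weak sharp solutions of variational inequalities*, SIAM J. Optim. **9** (1998), 179–189.

[19] G. Mastroeni, *Gap functions for equilibrium problems*, J. Global Optim. **27** (2003), 411–426.

[20] L. V. Nguyen, Q. H. Ansari and X. Qin, *Linear conditioning, weak sharpness and finite convergence for equilibrium problems*, J. Global Optim. **77** (2020), 405–424.

[21] W. Oettli and M. Théra, *Equivalents of Ekeland's principle*, Bull. Austral. Math. Soc. **48** (1993), 385–392.

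[22] J. Rieger and T. Weth, *On the solvability of relaxed one-sided Lipschitz inclusions in Hilbert spaces*, arXiv:1501.00380, 2015.

[23] W. Takahashi, *Existence theorems generalizing fixed point theorems for multivalued mappings*, in Fixed Point Theory and Applications, Pitman Res. Notes Math. 252, Longman, Harlow, 1991, pp. 397–406.

[24] S. L. Troyanski, *On locally uniformly convex and differentiable norms in certain non-separable Banach spaces*, Studia Math. **37** (1971), 173–180.
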